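\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{HappyMap Revisited: A Minimal Form of the Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration asks that no auditor in a class $\cC$ correlate with the residual $f(x)-y$ of a predictor $f$. Deng, Dwork, and Zhang replaced the residual by a general mapping $s(f(x),y)$. They proved that, under three assumptions, their HappyMap algorithm brings every such correlation down to $\alpha$ within $\mathcal O(1/\alpha^2)$ updates.

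We prove this theorem, at full strength and with the best possible constant, from a one-line recurrence. The proof is a shortened form of the known potential argument. It contains no new idea, and the saving is small. We then show that nothing more can be saved within a standard proof system for first-order methods: up to the choice of its endpoint, every inequality we use must appear in any proof, in that system, of any bound on the number of updates.
\end{abstract}

\section{Introduction}

A predictor can be right on average and still be systematically wrong on a subpopulation. Multicalibration, due to H\'ebert-Johnson, Kim, Reingold, and Rothblum~\cite{HKRR}, guards against this by testing the predictor's errors against a whole class of auditors. Deng, Dwork, and Zhang~\cite{DDZ} observed that the errors need not be measured by $f(x)-y$. Other choices lead to fair prediction intervals and to conformal prediction under covariate shift.

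\begin{definition}[$s$-Happy Multicalibration \cite{DDZ}]\label{def:happy}
Fix a distribution $\cD$ on $\cX\times\cY$, a class $\cC$ of auditors $c:\R\times\cX\to\R$, and a mapping $s:\R\times\cY\to\R$. We call $f:\cX\to\R$ \emph{$(\cC,\alpha)$-happily multicalibrated} when
\[
\Big|\E_{(x,y)\sim\cD}\big[c(f(x),x)\,s(f(x),y)\big]\Big|\le\alpha\qquad\text{for every }c\in\cC .
\]
\end{definition}

The main theorem of~\cite{DDZ}, in Section~3 of that paper, says that repeatedly stepping against a violated auditor soon produces such a predictor. Its proof shows that each step lowers a potential by a fixed amount. This method goes back to~\cite{TTV,HKRR} and to the textbook analysis of gradient descent~\cite{Bubeck}. It also underlies the related theorems of Noarov and Roth~\cite{NR} and of Zhang, Roth, and Zhang~\cite{ZRZ}. We know of no proof of the full theorem that is simpler than the original one.

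In this work we ask how far that proof can be simplified. We did not find a conceptually different and simpler argument, and in that sense we fall short of our aim. We obtain a shorter version of the same argument, together with a precise sense in which this version is the shortest.

\medskip
\noindent{\bf Summary of Contributions.}
\begin{enumerate}
\item We prove the main theorem of~\cite{DDZ} from one displayed line, with no lemmas or cited results (Section~\ref{sec:main}). That section is complete without anything that follows it.
\item We consider all proofs that add up, with nonnegative weights, instances of the assumptions at the points the algorithm visits. Among them ours uses the fewest instances, even if the competitor may change the step size and prove a weaker bound (Section~\ref{sec:min}).
\item We show that no assumption can be deleted and that our constant is optimal. This corrects a factor of two inside the proof in~\cite{DDZ}, which does not affect the theorem stated there (Section~\ref{sec:tight}).
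\end{enumerate}

\noindent{\bf A High-Level Perspective.}
Smoothness bounds the potential after a step by a sum of three terms: the current potential, a correlation, and a squared norm. If we record the potential just \emph{before} each projection, then each term is controlled by exactly one hypothesis, and the recurrence closes at once. The reason there is no alternative in our proof system is that the mapping $s$ is observed only along the direction in which the algorithm steps. Applying smoothness in any other direction creates a term that nothing can cancel.

\section{Preliminaries}

\subsection{Notation}
For functions $u,v$ of $(x,y)\sim\cD$, write $\ip uv=\E[uv]$ and $\|u\|^2=\ip uu$. Given a predictor $f$, let $c_f$ and $s_f$ denote the functions $c(f(x),x)$ and $s(f(x),y)$. Definition~\ref{def:happy} then reads $|\ip{c_f}{s_f}|\le\alpha$. We write $\Pi_O$ for the projection onto a convex set $O\subseteq\R$, applied pointwise to predictors. As in~\cite{DDZ}, it is understood that this projection exists and that the expectations we write are defined and finite.

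\section{Convergence of HappyMap}\label{sec:main}

\noindent{\bf The HappyMap Meta-Algorithm.}
Algorithm~\ref{alg} is the algorithm of~\cite{DDZ}. We have only given a name, $g_{t+1}$, to the predictor before it is projected.

\medskip
\begin{algorithm}[H]
\caption{HappyMap \cite{DDZ}}\label{alg}
\KwIn{$\cD$, $\cC$, $s$, $O$, a predictor $f_0$, reals $\alpha,\eta>0$, a positive integer $T$}
$t\leftarrow0$\;
\While{$t<T$ and some $c\in\cC$ has $\ip{c_{f_t}}{s_{f_t}}>\alpha$}{
choose any such $c$ and put $c_t\leftarrow c_{f_t}$\;
$g_{t+1}\leftarrow f_t-\eta c_t$,\quad $f_{t+1}\leftarrow\Pi_O[g_{t+1}]$,\quad $t\leftarrow t+1$\;
}
\KwOut{$f_t$}
\end{algorithm}

\medskip
\noindent{\bf Three Assumptions.}
These too are taken from~\cite{DDZ}. They involve constants $B,\kappa>0$ and $C^l,C^u$, and a potential function $\cL:\R\times\cY\to\R$. Put $\Phi(f)=\E[\cL(f(x),y)]$. For all predictors $f,g:\cX\to\R$:
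\begin{itemize}
\item[(a)] $\|c_f\|^2\le B$ for every $c\in\cC$.
\item[(b)] (1) $\Phi(f)\ge C^l$; \ (2) $\Phi(f_0)\le C^u$; \ (3) $\Phi(g)\le\Phi(f)+\ip{g-f}{s_f}+\kappa\|g-f\|^2$.
\item[(c)] $\cL(\Pi_O[v],y)\le\cL(v,y)$ for every $v\in\R$ and $y\in\cY$.
\end{itemize}
The class $\cC$ is \emph{symmetric} if $\cC=-\cC$. Throughout, $M$ is the least positive integer with
\[
M\ge 4\kappa B\,(C^u-C^l)/\alpha^2 .
\]

\begin{theorem}[\cite{DDZ}, with explicit constants]\label{thm:main}
Suppose that (a)--(c) hold and $\cC$ is symmetric. Run Algorithm~\ref{alg} with $\eta=\alpha/(2\kappa B)$ and $T\ge M$. Whichever auditors it chooses, it makes fewer than $M$ updates, and its output is $(\cC,\alpha)$-happily multicalibrated.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $g_0=f_0$. At each update,
\[
\Phi(g_{t+1})\le\Phi(f_t)-\eta\ip{c_t}{s_{f_t}}+\kappa\eta^2\|c_t\|^2
<\Phi(g_t)-\eta\alpha+\kappa\eta^2B=\Phi(g_t)-\frac{\alpha^2}{4\kappa B}.
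\]
The first inequality is (b3). The second holds term by term, by (c), the loop test, and (a). After $M$ updates, (b1) and (b2) would give $C^l\le\Phi(g_M)<C^u-M\alpha^2/(4\kappa B)\le C^l$, which is absurd. So the loop ends at some $t<M\le T$, and therefore $\ip{c_{f_t}}{s_{f_t}}\le\alpha$ for every $c\in\cC$. Apply this to $c$ and $-c$.
\end{proof}

\begin{remark}[Comparison with \cite{DDZ}]\label{rem:compare}
The potential, the step size, and the telescoping are those of~\cite{DDZ}. Naming the unprojected iterate is a familiar device in projected gradient descent~\cite{Bubeck}. The proof in~\cite{DDZ} follows $\Phi(f_t)$, treats the projection in a separate link of its chain, and also invokes (b3) at the pair $(f_t,f_{t+1})$. To exclude $M$ updates it thus writes down $5M+2$ instances of (a)--(c) and the loop test, of which it uses $4M+2$. The proof above uses $4M+1$.
\end{remark}

\section{Limits to Further Simplification}\label{sec:limits}

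\subsection{Every Inequality Is Forced}\label{sec:min}

To compare proofs we need to say what a proof is. In the performance estimation literature, started by Drori and Teboulle~\cite{DT} and surveyed in~\cite{GDT}, a convergence proof is a nonnegative combination of hypotheses evaluated at finitely many points, completed by a sum of squares. Berg Thomsen {\it et al.}~\cite{BUGDT} use this format to compare proofs and to search for simple ones. We borrow their point of view.

Fix the constants $\alpha,\kappa,B>0$ and $C^l\le C^u$, \emph{any} step size $\eta>0$, and an integer $N\ge1$. We describe a run with $N$ updates by vector variables $f_0,\dots,f_N$ and $c_0,\dots,c_{N-1}$, and we abbreviate $g_{t+1}=f_t-\eta c_t$. The \emph{visited points} are, in order,
\[
(p_0,p_1,\dots,p_{2N})=(f_0,g_1,f_1,\dots,g_N,f_N).
\]
Each visited point $p$ carries a further vector variable $s_p$ and a real variable $\Phi_p$. The \emph{premises} are the following expressions, where $p\ne q$ range over the visited points:
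\begin{align*}
A_t&=B-\|c_t\|^2 &&\text{(a), }0\le t<N,\\
L_p&=\Phi_p-C^l &&\text{(b1)},\\
U&=C^u-\Phi_{f_0} &&\text{(b2)},\\
S_{p,q}&=\Phi_p-\Phi_q+\ip{q-p}{s_p}+\kappa\|q-p\|^2 &&\text{(b3)},\\
J_t&=\Phi_{g_t}-\Phi_{f_t} &&\text{(c), }1\le t\le N,\\
V_t&=\ip{c_t}{s_{f_t}}-\alpha &&\text{loop test, }0\le t<N,\\
G_{t,j}&=\ip{g_t-f_t}{f_t-f_j} &&\text{convexity of $O$, }1\le t,j\le N.
\end{align*}
On an actual run every premise is nonnegative, and each $V_t$ is positive.

\begin{definition}[Certificate]\label{def:cert}
A \emph{certificate against $N$ updates} is an identity in the above variables of the form
\[
\sum_{\text{premises }E}w(E)\,E\;+\;Q\;+\;r\;=\;0 .
\]
Here the weights $w(E)$ and $r$ are nonnegative constants, and $Q$ is a sum of squared norms of linear combinations of the vector variables. We require that $r>0$ or that some $w(V_t)>0$. The certificate \emph{uses} $E$ if $w(E)>0$.
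\end{definition}

A certificate shows that $N$ updates cannot occur, since its left side would then be positive. The proof of Theorem~\ref{thm:main} is the following certificate, with $N=M$ and $Q=0$:
\begin{equation}\label{eq:ours}
U+\sum_{t=0}^{M-1}\big(S_{f_t,g_{t+1}}+\eta V_t+\kappa\eta^2A_t\big)+\sum_{t=1}^{M-1}J_t+L_{g_M}
+\Big(\frac{M\alpha^2}{4\kappa B}-(C^u-C^l)\Big)=0 .
\end{equation}

\begin{theorem}\label{thm:min}
For any $\eta>0$, if there is a certificate against $N$ updates, then $N\ge M$. Every such certificate uses some $L_p$, and it uses all the premises in~\eqref{eq:ours} other than $L_{g_M}$. In particular, it uses at least $4M+1$ premises.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
The identity has a part quadratic in the vectors, a part linear in the $\Phi_p$, and a constant part. Each must vanish separately. Write $\lambda_t=w(S_{f_t,g_{t+1}})$.

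\emph{Terms containing $s_p$.} If all $f_j$ and $c_j$ are zero, the quadratic part of every premise vanishes. Hence so does $Q$, whatever the $s_p$ are. So none of the linear combinations in $Q$ involves any $s_p$. Collecting the terms that contain $s_p$ gives
\[
\sum_{q\neq p}w(S_{p,q})\,(q-p)=
\begin{cases}-w(V_t)\,c_t&\text{if $p=f_t$ with $t<N$},\\ 0&\text{otherwise.}\end{cases}
\]
Group the points into blocks $\{f_j,g_{j+1}\}$ for $j<N$, with $\{f_N\}$ as block $N$. If $p$ is not in block $j$, the coefficient of $f_j$ on the left is the sum of $w(S_{p,q})$ over $q$ in block $j$. All these weights are therefore zero. Within block $t<N$, the equation for $p=g_{t+1}$ now gives $w(S_{g_{t+1},f_t})=0$, and the equation for $p=f_t$ gives
\begin{equation}\label{eq:V}
w(V_t)=\eta\lambda_t .
\end{equation}
Thus the only instances of (b3) that can be used are the $S_{f_t,g_{t+1}}$.

\emph{The other quadratic terms.} Let one $c_t$ be a unit vector, and let the other $c_j$, all $s_p$, and $f_0$ be zero. Set $f_j=g_j$ successively for $j=1,\dots,N$, so that every $G$ premise vanishes. What remains is $\kappa\eta^2\lambda_t-w(A_t)+Q=0$, and so
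\begin{equation}\label{eq:A}
w(A_t)\ge\kappa\eta^2\lambda_t .
\end{equation}

\emph{Terms containing $\Phi_p$.} Put
\[
(w_0,w_1,\dots,w_{2N},w_{2N+1})=\big(w(U),\,\lambda_0,\,w(J_1),\,\lambda_1,\,\dots,\,\lambda_{N-1},\,w(J_N),\,0\big).
\]
The coefficient of $\Phi_{p_k}$ gives $w_k-w_{k+1}=w(L_{p_k})\ge0$. Hence the $w_k$ are nonincreasing, and $\sum_pw(L_p)=w_0$.

\emph{Constant terms.} Let $m$ be the number of positive $\lambda_t$. By \eqref{eq:V}, \eqref{eq:A}, and $\lambda_t\le w_0$,
\[
w_0(C^u-C^l)+r=\sum_t\big(\alpha\,w(V_t)-B\,w(A_t)\big)
\le(\eta\alpha-\kappa\eta^2B)\sum_t\lambda_t\le\frac{\alpha^2}{4\kappa B}\,m\,w_0 .
\]
If $m=0$, then $r=0$ and every $w(V_t)=0$, which Definition~\ref{def:cert} excludes. So $m\ge1$ and $w_0>0$, and dividing by $w_0$ gives $N\ge m\ge M$.

By monotonicity, $w_0,\dots,w_{2M-1}$ are all positive. The certificate therefore uses $U$, the $S_{f_t,g_{t+1}}$ with $t<M$, and the $J_t$ with $1\le t<M$. By \eqref{eq:V} and \eqref{eq:A} it uses $V_t$ and $A_t$ for $t<M$. Finally, it uses some $L_p$, because those weights sum to $w_0>0$.
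\end{proof}

\subsection{The Assumptions and the Constant}\label{sec:tight}

The next two facts do not depend on any model of proofs. The first says that no proof can become simpler by ignoring a hypothesis.

\begin{proposition}\label{prop:needed}
Let $\alpha=1/2$, $\kappa=B=C^u=1$, and $C^l=0$. Delete any one of the six hypotheses (a), (b1), (b2), (b3), (c), and symmetry. Then for every $\eta$ and $T$ there is an instance satisfying the other five on which the output of Algorithm~\ref{alg} is not $(\cC,\alpha)$-happily multicalibrated.
\end{proposition}

The examples are listed in Appendix~\ref{app:details}. The second fact uses the folklore construction with orthogonal auditors.

\begin{proposition}\label{prop:tight}
For every $\alpha\in(0,1)$ there is an instance satisfying the hypotheses of Theorem~\ref{thm:main}, with $M=\lceil1/\alpha^2\rceil$, on which Algorithm~\ref{alg} needs at least $M-1$ updates to reach a $(\cC,\alpha)$-happily multicalibrated predictor, whatever the step size.
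\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $n=\lceil1/\alpha^2\rceil-1$, let $x$ be uniform on $\{1,\dots,n\}$, and let $\cY=\{1\}$. Take $O=[0,1]$, $f_0=0$, $s(v,y)=v-y$, $\cL(v,y)=(v-y)^2/2$, and
\[
\cC=\{\pm\sqrt n\,\mathbf 1\{x=i\}:1\le i\le n\}.
\]
The assumptions hold with $B=1$, $\kappa=C^u=1/2$, and $C^l=0$, so $M=n+1$. Each update changes the predictor at one point at most. After fewer than $n$ updates, some $i$ still has $f_t(i)=0$. The auditor $-\sqrt n\,\mathbf 1\{x=i\}$ then has correlation $1/\sqrt n>\alpha$.
\end{proof}

\begin{remark}
The proof in~\cite{DDZ} evaluates $\eta\alpha-\kappa\eta^2B$ at $\eta=\alpha/(2\kappa B)$ as $\alpha^2/(2\kappa B)$, and infers a bound of $2\kappa B(C^u-C^l)/\alpha^2$ updates. For $\alpha=1/2$ in the example above, this bound is $2$, whereas $3$ updates are needed. The asymptotic statement in~\cite{DDZ} is correct as it stands.
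\end{remark}

\section{Discussion and Conclusion}

The convergence of HappyMap comes down to one application of smoothness per update, followed by a term-by-term comparison. Our proof improves only modestly on the original, and Theorem~\ref{thm:min} explains why: the inequalities that the original actually uses were already within one of the minimum.

That theorem has a limited scope. It does not cover arguments that evaluate the assumptions at points the algorithm never visits, that split into cases, or that combine premises nonlinearly. We have not found a simpler proof of any of these kinds, and we have not ruled one out.

\begin{thebibliography}{99}
\bibitem{BUGDT} D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud, A.~Dieuleveut, and A.~Taylor. Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.
\bibitem{Bubeck} S.~Bubeck. Convex optimization: Algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8(3--4), 2015.
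\bibitem{DDZ} Z.~Deng, C.~Dwork, and L.~Zhang. HappyMap: A generalized multicalibration method. In \emph{ITCS}, 2023. arXiv:2303.04379.
\bibitem{DT} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. \emph{Mathematical Programming}, 145:451--482, 2014.
\bibitem{GDT} B.~Goujaud, A.~Dieuleveut, and A.~Taylor. On fundamental proof structures in first-order optimization. arXiv:2310.02015, 2023.
\bibitem{HJZ} N.~Haghtalab, M.~I.~Jordan, and E.~Zhao. A unifying perspective on multicalibration: Game dynamics for multi-objective learning. In \emph{NeurIPS}, 2023.
\bibitem{HLPTV} D.~Haimovich, F.~Linder, L.~Perini, N.~Tax, and M.~Vojnovi\'c. On the convergence of multicalibration gradient boosting. arXiv:2602.06773, 2026.
\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~P.~Kim, O.~Reingold, and G.~N.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.
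\bibitem{NR} G.~Noarov and A.~Roth. The scope of multicalibration: Characterizing multicalibration via property elicitation. arXiv:2302.08507, 2023.
\bibitem{TTV} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.
\bibitem{YL} H.~Ye and H.~Li. Multicalibration boosting: Theory, convergence, and transferability. arXiv:2605.24364, 2026.
\bibitem{ZRZ} L.~Zhang, A.~Roth, and L.~Zhang. Fair risk control: A generalized framework for calibrating multi-group fairness risks. arXiv:2405.02225, 2024.
\end{thebibliography}

\appendix

\section{Additional Literature Review}

Noarov and Roth~\cite{NR} multicalibrate elicitable properties. In their setting an identification function plays the role of $s$, and a scoring function plays the role of $\cL$. Zhang, Roth, and Zhang~\cite{ZRZ} extend Theorem~\ref{thm:main} to vector-valued predictors, again by showing that each update lowers a smooth potential. Ye and Li~\cite{YL} study the limit, the rate of convergence, and the finite-sample behavior of a related boosting scheme. Haimovich {\it et al.}~\cite{HLPTV} apply descent and telescoping to an algorithm that fits a whole ensemble in each round. Haghtalab, Jordan, and Zhao~\cite{HJZ} simplify a number of multicalibration analyses through game dynamics; their results concern algorithms derived from those dynamics rather than Assumptions (a)--(c).

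\section{Omitted Details for Section~\ref{sec:limits}}\label{app:details}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
Let $\cX$ and $\cY$ be single points, so that predictors are real numbers. Take $f_0=0$, $O=\R$, and the constant auditors $\cC=\{\pm1\}$, except where the table says otherwise. Put $R=\eta T+1$, and choose $K\ge1$ so that $\eta K$ is an even integer.
\begin{center}
\begin{tabular}{|l|l|l|l|l|}
\hline
Deleted & $\cL(v)$ & $s(v)$ & Change & The output $f$\\
\hline
(a) & $(v-1)^2$ & $2(v-1)$ & $\cC=\{\pm K\}$ & is an even integer\\
(b1) & $v$ & $1$ & none & is some real number\\
(b2) & $(v-R)^2$ & $2(v-R)$ & none & has $|f|\le R-1$\\
(b3) & $0$ & $1$ & none & is some real number\\
(c) & $(v-1)^2$ & $2(v-1)$ & $O=\{0\}$ & equals $0$\\
symmetry & $(v-1)^2$ & $2(v-1)$ & $\cC=\{1\}$ & equals $0$ (no update occurs)\\
\hline
\end{tabular}
\end{center}
In each row the other five hypotheses hold by inspection; for the quadratic potentials, (b3) is an equality. In each row the output has $|s(f)|\ge1$, and every auditor has absolute value at least $1$. Hence $|\ip{c_f}{s_f}|\ge1>\alpha$.
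\end{proof}

\end{document}
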